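# Dual Averaging Is Suboptimal for Nonconvex Smooth Optimization under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

With finite-variance noise, Stochastic Dual Averaging (SDA) finds stationary points of smooth non-convex functions essentially as fast as SGD. We show that the two families separate when the noise has tail index $p\in(1,2)$. In high dimension, unconstrained Euclidean SDA needs $\Omega(\epsilon^{-2p/(p-1)})$ stochastic gradients in the worst case to find an $\epsilon$-stationary point, *for every scalar step-size rule*. The rule may be non-monotone, may depend on the latest gradient, and may know the objective. SGD with a clipped step size needs only $\mathcal O(\epsilon^{-(3p-2)/(p-1)})$ gradients.

We also determine the trade-off between these rates. Let $L$ be the smoothness constant, $\Delta$ the initial gap and $\sigma$ the noise scale. For $K$ up to a small multiple of $L\Delta/\epsilon^2$, dual averaging with at most $K-1$ restarts has complexity
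$$\Theta_p\left(\frac{L\Delta}{\epsilon^2}+K\Big(\frac{\sigma\sqrt{L\Delta/K}}{\epsilon^2}\Big)^{\frac p{p-1}}\right).$$
The same formula governs clipped SGD when at most $K-1$ gradients may be clipped. It holds up to logarithmic factors if the tail bound is replaced by a bound on the $p$-th moment. Finally, we give a horizon-free schedule with which SDA attains its best possible exponent.

## 1 Introduction

Stochastic Gradient Descent (SGD) and Dual Averaging (DA) differ only in where they place the step size. Started at the origin, they produce
$$x^{\rm GD}_{t+1}=-\sum_{i=1}^t\eta_i g_i,\qquad x^{\rm DA}_{t+1}=-\eta_t\sum_{i=1}^t g_i .$$
Nesterov [1] introduced the second form so that recent gradients would not be discounted. For convex problems the two have essentially the same guarantees. Liu, Saad, Kotłowski and Orabona [2] extended this parallel to smooth non-convex problems, where they proved that SDA matches the rate of SGD up to a logarithm. Their bounds need finite variance, and their high-probability bound needs sub-Gaussian tails. They point out that these rates may not survive the heavy tails observed in deep learning [3, 4].

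Heavy tails are a natural test of equal weights. SGD can neutralize an outlier with its step size alone, since clipping is the rule $\eta_t=\eta\min\{1,\tau/\|g_t\|\}$. DA can also react to an outlier, but only by rescaling the whole sum. This is still considerable freedom: it can retreat toward the origin, let later gradients cancel the outlier, and then return. Moreover, for convex problems on bounded domains, unmodified DA is optimal in expectation under heavy tails [5]. This raises the question of whether some step-size rule lets DA match SGD on non-convex problems too.

**Our contribution.** We show that no scalar rule does, and we compute the loss. All statements concern unconstrained Euclidean methods, tail index $p\in(1,2)$, and the worst case over all dimensions. Write $N=L\Delta/\epsilon^2$. For $1\le K\le10^{-8}N$, the complexity of DA with at most $K-1$ restarts is, up to constants depending only on $p$,
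$$N+N\Big(\frac\sigma\epsilon\Big)^{\frac p{p-1}}\Big(\frac NK\Big)^{\frac{2-p}{2(p-1)}} .$$
Without the last factor, this is the known optimal complexity under heavy tails [4, 6]. There are three consequences.

- Without restarts, the best step-size rule for SDA has complexity $\Theta(\epsilon^{-2p/(p-1)})$. For $p=3/2$ this is $\epsilon^{-6}$, against $\epsilon^{-5}$ for clipped SGD. One objective with i.i.d. symmetric additive noise defeats all rules.
- The same lower bound holds for SGD with any nonzero step sizes that are chosen before the current gradient is seen, however they depend on the past.
- If $\sigma\ge\epsilon$, the optimal complexity requires a budget of $\Omega(N)$ restarts or clipped gradients. The logarithmically many restarts of a doubling trick do not change the exponent.

**Organization of the paper.** Section 2 discusses earlier work, and Section 3 defines the problem and the class of methods. Section 4 presents the lower bound and Section 5 the matching upper bound. Section 6 treats decreasing step sizes. Complete proofs are in the Appendix.

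## 2 Related work

DA is due to Nesterov [1], and Xiao [7] developed its stochastic composite form. Jelassi and Defazio [8] rewrote it as SGD on a sequence of regularized objectives. Liu et al. [2] used this form to obtain non-convex rates without assuming bounded iterates. Section 6 builds on their argument. For convex problems, DA under heavy tails is studied in [5, 9].

For non-convex problems with a bounded $p$-th moment, Zhang et al. [4] identified the exponent $(3p-2)/(p-1)$ through a lower bound and an analysis of clipping. High-probability bounds for clipping appear in [10]. Normalization attains the same exponent [6, 11]. In all these methods, the weight of a gradient depends on that gradient.

The closest work is by Fatkhullin, Hübler and Lan [12]. They obtain the complexity $\epsilon^{-2p/(p-1)}$ for unclipped SGD under Hölder smoothness, with a matching lower bound for polynomial step-size schedules. They obtain the same upper bound for mini-batch SGD under standard smoothness. Further guarantees without clipping are in [13, 14], and [15] gives upper and lower bounds specific to AdaGrad. The exponent $2p/(p-1)$ is therefore known for particular algorithms. To our knowledge, neither a lower bound with this exponent for arbitrary step-size rules nor the trade-off in $K$ was known.

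Our construction borrows zero-chains, and the device of a bounded retraction plus a quadratic term, from Carmon et al. [16] and Arjevani et al. [17]. Drori and Shamir [18] used noise in fresh orthogonal directions to prove lower bounds for SGD with finite variance. The new ingredients are a chain gated by isotonic regression and the use of outliers to erase progress already made.

## 3 Problem Set-up

We seek a point with $\|\nabla f(x)\|\le\epsilon$ for a function $f:\mathbb R^d\to\mathbb R$, where $\|\cdot\|$ is the Euclidean norm. In round $t$ the method queries $x_t$. The oracle uses fresh randomness and returns $g_t=\nabla f(x_t)+\xi_t$. Let $\mathcal F_t$ be generated by the method's random seed and $g_1,\dots,g_t$.

**Assumption 1 (Smoothness).** $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Initial gap).** $f(0)-f^*\le\Delta$, where $f^*=\inf f$.

**Assumption 3 (Unbiasedness).** $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$.

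**Assumption 4 (Tail index $p\in(1,2)$).** $\mathbb P(\|\xi_t\|>u\mid\mathcal F_{t-1})\le(\sigma/u)^p$ for all $u>0$.

Assumption 4 admits $p$-stable noise. By Markov's inequality, it follows from the usual condition $\mathbb E[\|\xi_t\|^p\mid\mathcal F_{t-1}]\le\sigma^p$.

**Definition ($K$-stage method).** The method keeps an anchor $a_t$ and a dual vector $\theta_t$, starting from $x_1=a_0=\theta_0=0$. After seeing $g_t$, it does one of two things:

- it *continues*, setting $a_t=a_{t-1}$ and $\theta_t=\lambda_t\theta_{t-1}+g_t$;
- it *restarts*, setting $\theta_t=0$ and choosing any $a_t\in{\rm span}(g_1,\dots,g_t)$.

It then queries
$$x_{t+1}=a_t-\eta_t\theta_t .$$
Here $\eta_t$ is any $\mathcal F_t$-measurable real number and $\lambda_t$ is any $\mathcal F_{t-1}$-measurable real number. At most $K-1$ restarts are allowed. After $T$ rounds, the method may output any point of ${\rm span}(g_1,\dots,g_T)$.

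SDA with an arbitrary step-size rule is the case $K=1$, $\lambda_t=1$. This includes the AdaGrad-norm rule of [2]. SGD with nonzero predictable step sizes is the case $K=1$, $\lambda_t=\eta_{t-1}/\eta_t$. Clipped SGD with such base step sizes spends one restart on each gradient it clips.

Let $T^*_K$ be the least $T$ for which some $K$-stage method outputs an $\epsilon$-stationary point with probability at least $1/2$, on every instance satisfying Assumptions 1–4 in every dimension. We compare it with
$$\mathcal T_K(\sigma):=\frac{L\Delta}{\epsilon^2}+K\left(\frac{\sigma\sqrt{L\Delta/K}}{\epsilon^2}\right)^{\frac p{p-1}} .$$

## 4 A lower bound for every step-size rule

**Main Challenges.** The bound we want exceeds the information-theoretic one, so hiding information from the method cannot prove it. Nor can we fit the objective to a known schedule, since the step sizes react to the noise.

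Instead, we make the noise destroy progress. A method that moves quickly keeps $\theta_t$ short, and an outlier then soon dilutes everything stored in $\theta_t$. Two obstacles remain. The method must be unable to cancel the outlier while keeping the diluted signal. Also, a few unusually large coordinates may survive the dilution, and in a standard zero-chain each survivor would start its own repair.

**A chain that cannot be repaired in parallel.** Let $\mathcal P=\{w\in\mathbb R^M:1\ge w_1\ge\dots\ge w_M\ge0\}$. For $v\in\mathbb R^M$, with the convention $v_0=1$, define
$$b_i(v)=\arctan v_{i-1}+\arctan v_i-\tfrac14,\qquad H(v)=-\max_{w\in\mathcal P}\Big\{\langle w,b(v)\rangle-\tfrac12\|w\|^2\Big\}.$$
The maximizer $w(v)$ is the projection of $b(v)$ onto $\mathcal P$. The *front* ${\rm fr}(v)$ is the number of its positive coordinates.

**Lemma 4.1.** *The function $H$ has the following properties.*

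1. *$-3M\le H\le0$, and $\nabla H$ is $6$-Lipschitz.*
2. *$-2\le\partial_iH(v)\le0$, and $\partial_iH(v)=0$ for $i>{\rm fr}(v)$.*
3. *If $0\le l<k={\rm fr}(v)$, then $\dfrac{k-l}4\le\arctan|v_l|+2\sum_{i=l+1}^k|v_i|$.*
4. *If $v_M=0$, then $\|\nabla H(v)+v/10\|\ge1/40$.*

Property 3 requires mass in *every* window that ends at the front. Isolated survivors are therefore of little use.

**The instance.** Let $M=Bn$ and $R=30\sqrt n$. A point $x$ consists of $B$ blocks $x^j=(y^j,z^j)\in\mathbb R^n\times\mathbb R^D$. The $y$-coordinates carry the chain and the $z$-coordinates receive the noise. Put $\kappa(r)=1$ for $r\le R$ and $\kappa(r)=2R/r-R^2/r^2$ for $r>R$. Define
$$v(x)=\big(\kappa(\|x^1\|)y^1,\dots,\kappa(\|x^B\|)y^B\big),\qquad\bar f(x)=H(v(x))+\frac{\|x\|^2}{20}.\tag{1}$$

At a query $x$, the oracle selects the block $j(x)=\max\{1,\lceil{\rm fr}(v(x))/n\rceil\}$. It adds $S_t$ to the $J_t$-th $z$-coordinate of that block of the gradient. The index $J_t$ is uniform on $\{1,\dots,D\}$, and $S_t$ is symmetric with
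$$\mathbb P(|S_t|>u)=\min\{1,(\bar\sigma/u)^p\}.$$
All these variables are independent.

The only force on $z^j$ is parallel to the whole block $x^j$. Hence a method can shrink an outlier only by shrinking the older signal in the same proportion.

**Theorem 4.2.** *For each $p\in(1,2)$ there is $c_p>0$ with the following property. Let $L,\Delta,\sigma,\epsilon>0$, and let $K$ and $T$ be positive integers with $K\le10^{-8}L\Delta/\epsilon^2$ and $T\le c_p\mathcal T_K(\sigma)$. Then there are a dimension $d$, a function $f$ and an oracle with symmetric noise, satisfying Assumptions 1–4, such that for every $K$-stage method, with probability at least $3/4$,*
$$\|\nabla f(x)\|>\epsilon\quad\text{for all }x\in{\rm span}(g_1,\dots,g_T).$$
*For $K=1$, the noise is i.i.d. and does not depend on the query.*

*Proof sketch.* The full argument is in Appendix A.1. Take $B=2K-1$, so that at least $K$ blocks must be crossed without a restart. In such a block the method has a speed $h_t\in[0,1]$, roughly $R$ divided by the length of the dual vector. This speed is fixed before $g_t$ arrives.

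An outlier of order $R/h_t$ erases almost all progress in the block. It occurs with probability about $(\nu h_t)^p$, where $\nu\asymp\bar\sigma/\sqrt n$. By Lemma 4.1, crossing the block requires an interval without erasures on which $\sum h_t\gtrsim n$. If this interval has length $W$, Hölder's inequality gives
$$\sum(\nu h_t)^p\gtrsim(\nu n)^p/W^{p-1}.$$
Avoiding an erasure is therefore unlikely unless $W\gtrsim(\bar\sigma\sqrt n)^{p/(p-1)}$. A union bound over dyadic intervals accounts for repeated attempts without losing a logarithm. Summing over blocks and rescaling gives the result. ∎

**Corollary 4.3 (Finite moments).** *Suppose in Theorem 4.2 that $T\le c_p\mathcal T_K\big(\sigma/\log^{1/p}(8T)\big)$. Then the conclusion holds with probability at least $5/8$ for an oracle satisfying $\mathbb E[\|\xi_t\|^p\mid\mathcal F_{t-1}]\le\sigma^p$.*

**Remark 4.4 (Comparison with [12]).** The lower bound of [12] concerns SGD with polynomial schedules. In Theorem 4.2 the instance is chosen before the method, so the step-size rule may use complete knowledge of $f$ and of the noise law. The conclusion also covers the whole span of the gradients. Selecting the best iterate or averaging the iterates does not help.

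## 5 Matching bounds with a budget of restarts

The lower bound is attained by constant-step DA that restarts at each large gradient. Fix a step size $\eta$ and a threshold $\tau$. If $\|g_t\|>\tau$ and a restart is still available, restart at
$$a_t=x_t-\eta\tau g_t/\|g_t\|.$$
Otherwise, continue with $\lambda_t=1$ and $\eta_t=\eta$. Until the budget runs out, this is clipped SGD. We use the two-case analysis of clipping from [4], with a threshold high enough to respect the budget.

**Theorem 5.1.** *Suppose Assumptions 1–4 hold and $1\le K\le L\Delta/\epsilon^2$. Put $\Gamma=\sqrt{L\Delta/K}$, $c=(p-1)(2-p)/8$, and*
$$\tau=\max\left\{200\Gamma,\ \Big(\frac{25\Gamma(2\sigma)^p}{c\,\epsilon^2}\Big)^{\frac1{p-1}}\right\},\qquad\eta=\frac\Gamma{L\tau},\qquad T=\Big\lceil\frac{24K\Gamma\tau}{\epsilon^2}\Big\rceil .$$
*Then $T=\mathcal O_p(\mathcal T_K(\sigma))$, and a uniformly random point among $x_1,\dots,x_T$ is $\epsilon$-stationary with probability at least $1/2$.*

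*Proof sketch.* For clipped SGD, the descent inequality gives
$$\mathbb E\sum_{t\le T}\min\{\|\nabla f(x_t)\|,\tau/2\}^2\le6K\Gamma\tau .$$
This estimate controls the gradient at a random iterate. Together with the tail bound, it also shows that the expected number of clipped gradients is at most $K/4$. Appendix A.2 has the details. ∎

Theorems 4.2 and 5.1 together determine the complexity.

**Corollary 5.2.** *For $p\in(1,2)$ and $1\le K\le10^{-8}L\Delta/\epsilon^2$, we have $T^*_K=\Theta_p(\mathcal T_K(\sigma))$.*

At $p=2$ the expression $\mathcal T_K(\sigma)$ equals $L\Delta/\epsilon^2+\sigma^2L\Delta/\epsilon^4$ for every $K$. This is consistent with the agreement between SDA and SGD found in [2]. For every $p<2$, the noise term decreases polynomially in $K$.

## 6 SDA with decreasing step sizes

For $K=1$, Theorem 5.1 uses a constant step size tuned to the target accuracy. We now show that a decreasing schedule attains the same exponent at every horizon, up to a logarithmic factor.

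**Theorem 6.1.** *Suppose Assumptions 1–4 hold. Run SDA with $\eta_t=1/(L+\alpha t^{1/p})$ for any $\alpha>0$. For every $T\ge1$ and $\delta\in(0,1/2)$, with probability at least $1-2\delta$,*
$$\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2\le C_p\left(\frac\Delta\delta+(L+\alpha)\frac{\sigma^2}{\alpha^2}\Big(\frac{\log(eT)}\delta\Big)^{2/p}\right)\frac{L+\alpha T^{1/p}}T,$$
*where $C_p$ depends only on $p$.*

*Proof sketch.* As in [2, 8], view SDA as SGD on $f(x)+\gamma_t\|x\|^2/2$, where $\gamma_t=1/\eta_t-1/\eta_{t-1}$. Stop the analysis when $\eta_t\|\xi_t\|$ first exceeds a fixed radius. Before that time the noise has finite variance and a small bias. The decrease of $\gamma_t$ pays for the passage from the regularized gradients to $\nabla f$. See Appendix A.3. ∎

**Remark 6.2.** For the iterates of SDA, some polynomial dependence on $1/\delta$ is unavoidable. This holds for every step-size rule, even with finite variance.

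Let $\varphi(0)=0$, and let $\varphi'(s)$ be $Ls$ clipped to $[-2\epsilon,2\epsilon]$. Take $f(y,z)=\varphi(y-2\epsilon/L)+\varphi(z)$, whose initial gap is $2\epsilon^2/L$. Its $\epsilon$-stationary points satisfy $|z|\le\epsilon/L\le y$. Let the noise equal $(0,\pm\sigma/\sqrt{2\delta})$ with probability $\delta$ each, and zero otherwise.

If $T\le1/(4\delta)$, then with probability at least $\delta$ the first noise is nonzero and the next $T-1$ are zero. If also $4\epsilon T<\sigma/\sqrt{2\delta}$, then on this event $|\theta_{t,z}|>2\epsilon T\ge|\theta_{t,y}|$ for $1\le t\le T$. So no multiple of any $\theta_t$ is $\epsilon$-stationary.

## 7 Conclusion, Limitations and Future Work

For tail index $p\in(1,2)$, equal weights have a polynomial worst-case cost in smooth non-convex optimization, and no scalar step-size rule removes it. Restarts remove it gradually, at the rate given by Corollary 5.2.

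**Limitations and Future Work.** The hard instance has dimension polynomial in $T$ and $L\Delta/\epsilon^2$, so the complexity in fixed dimension remains open. Our constants are not optimized and deteriorate at the endpoints of $(1,2)$. Under a moment bound, a logarithmic gap remains. The lower bound does not cover momentum or coordinate-wise step sizes. It would be interesting to know whether any method that combines gradients with coefficients fixed in advance can beat the exponent $2p/(p-1)$.

## References

[1] Y. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.*, 2009.

[2] T. Liu, E. M. Saad, W. Kotłowski, F. Orabona. Dual averaging converges for nonconvex smooth stochastic optimization. arXiv:2505.21394, 2025.

[3] U. Şimşekli, L. Sagun, M. Gürbüzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. *ICML*, 2019.

[4] J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, S. Sra. Why are adaptive methods good for attention models? *NeurIPS*, 2020.

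[5] Z. Liu. Online convex optimization with heavy tails: Old algorithms, new regrets, and applications. arXiv preprint, 2025.

[6] Z. Liu, Z. Zhou. Nonconvex stochastic optimization under heavy-tailed noises: Optimal convergence without gradient clipping. *ICLR*, 2025.

[7] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 2010.

[8] S. Jelassi, A. Defazio. Dual averaging is surprisingly effective for deep learning optimization. arXiv:2010.10502, 2020.

[9] P.-L. Cauvin, P. Mertikopoulos. Bregman meets Lévy: Stochastic mirror descent with heavy-tailed noise in continuous and discrete time. arXiv:2606.03769, 2026.

[10] T. D. Nguyen, T. H. Nguyen, A. Ene, H. L. Nguyen. Improved convergence in high probability of clipped gradient methods with heavy tailed noise. *NeurIPS*, 2023.

[11] F. Hübler, I. Fatkhullin, N. He. From gradient clipping to normalization for heavy tailed SGD. *AISTATS*, 2025.

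[12] I. Fatkhullin, F. Hübler, G. Lan. Can SGD handle heavy-tailed noise? arXiv preprint, 2025.

[13] Z. Liu. In-expectation convergence of stochastic gradient methods under heavy-tailed noise. arXiv:2606.00520, 2026.

[14] R. Yamada, N. Sato, H. Iiduka. Vanilla SGD with momentum survives heavy-tailed noise: Convergence analysis without gradient clipping or normalization. arXiv:2607.08104, 2026.

[15] Z. Liu. Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad. arXiv:2605.18694, 2026.

[16] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[17] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[18] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

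## A Appendix

### A.1 Missing Proofs in Section 4

**Proof of Lemma 4.1.** The gradient of $b\mapsto\max_{w\in\mathcal P}\{\langle w,b\rangle-\|w\|^2/2\}$ is the projection onto $\mathcal P$, which is $1$-Lipschitz. With $w=w(v)$ and $w_{M+1}=0$, the chain rule gives
$$\partial_iH(v)=-\frac{w_i+w_{i+1}}{1+v_i^2}.\tag{2}$$
This proves property 2.

For property 1, the choice $w=0$ gives $H\le0$, and $b_i<3$ gives $H\ge-3M$. The map $v\mapsto b(v)$ is $2$-Lipschitz. So the vector of numerators in (2) is $4$-Lipschitz in $v$, and its entries lie in $[0,2]$. The function $1/(1+s^2)$ is $1$-Lipschitz and bounded by $1$. Hence $\nabla H$ is $6$-Lipschitz.

For property 3, lowering $w_{l+1},\dots,w_k$ by the same small amount keeps $w$ in $\mathcal P$. The optimality condition of the projection then gives $\sum_{i=l+1}^k(b_i-w_i)\ge0$, and so $\sum_{i=l+1}^kb_i\ge0$. Expand $b_i$ and use $\arctan s\le|s|$ for the indices above $l$.

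For property 4, let $i\ge1$ be the first index with $v_i<1$. If $v_i\le-1/4$, then $\partial_iH+v_i/10\le-1/40$. Otherwise $b_j\ge\pi/4-1/2\ge1/4$ for all $j\le i$. This forces $w_i\ge1/4$: if not, replacing $w_j$ by $\max\{w_j,1/4\}$ for all $j\le i$ would give a point of $\mathcal P$ strictly closer to $b$. Since $|v_i|\le1$, (2) yields $\partial_iH+v_i/10\le-1/8+1/10=-1/40$. ∎

**Lemma A.1.** *The function $\bar f$ in (1) has a $7$-Lipschitz gradient, and $\bar f(0)-\inf\bar f\le3M$. If the last chain coordinate of $x$ is zero, then $\|\nabla\bar f(x)\|\ge1/40$. Block $j$ of the gradient has the form*
$$\nabla_j\bar f(x)=\beta_j(x)\,x^j+(s^j(x),0),\tag{3}$$
*where $\beta_j(x)$ is a scalar. The entries of $s^j(x)$ are at most $2$ in absolute value and vanish at chain indices beyond ${\rm fr}(v(x))$.*

*Proof.* The map $u\mapsto\kappa(\|u\|)u$ takes values in the ball of radius $2R$. With $r=\|u\|$, its Jacobian is
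$$\mathcal J(u)=\kappa(r)I+\kappa'(r)uu^\top/r .$$
It is continuous and equals $I$ for $r\le R$. For $r>R$ its eigenvalues are $\kappa(r)$ and $R^2/r^2$, so $\|\mathcal J\|\le1$. For $r>R$ we also have $|\kappa'|\le1/(2R)$ and $r|\kappa''|\le2/R$. The derivative of $\mathcal J$ in a unit direction has norm at most $4|\kappa'|+r|\kappa''|$, so $\mathcal J$ is $(4/R)$-Lipschitz.

Now
$$\nabla_j\bar f(x)=\mathcal J(x^j)\big(\nabla_jH(v(x)),0\big)+x^j/10,\qquad\|\nabla_jH\|\le2\sqrt n .$$
This gives (3) with $s^j=\kappa(\|x^j\|)\nabla_jH$. It also gives the Lipschitz constant $6+8\sqrt n/R+1/10\le7$. The bound on the gap follows from property 1 of Lemma 4.1.

If some $\|x^j\|>R$, then $\|\nabla_j\bar f(x)\|\ge R/10-2\sqrt n\ge1$. Otherwise the chain part of the gradient is $\nabla H(y)+y/10$, and property 4 applies. ∎

**Phases, speeds and erasures.** Run a $K$-stage method on $\bar f$ for $T$ rounds, and let $k_t={\rm fr}(v(x_t))$. Put $t_0=1$ and
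$$t_j=\min\{t\le T:k_t\ge jn\},\qquad1\le j\le B,$$
with $\min\emptyset=\infty$. *Phase $j$* consists of the rounds $t\le T$ with $t_{j-1}\le t<t_j$.

Each query lies in the span of the earlier gradients. Induction with (3) therefore gives two facts.

- **(F1)** The blocks after $j$ vanish in $g_t$ for $t<t_j$, and in $x_t$ for $t\le t_j$.
- **(F2)** If $t_B=\infty$, the last chain coordinate vanishes on ${\rm span}(g_1,\dots,g_T)$.

Call a round $t$ of phase $j$ *active* if $j(x_t)=j$. For every round of phase $j$, with $\eta_0=0$, define
$$\mu_t=\lambda_t-\eta_{t-1}\beta_j(x_t),\qquad m_t=|\mu_t|\,\|\theta^j_{t-1}\| .$$
The *speed* is $h_t=R/\max\{R,m_t\}$ in active rounds and $h_t=0$ at all other times. It is $\mathcal F_{t-1}$-measurable. Round $t$ is an *erasure* if $h_t|S_t|>6000R$. Thus
$$\mathbb P(t\text{ is an erasure}\mid\mathcal F_{t-1})=\min\{1,(\nu h_t)^p\},\qquad\nu:=\frac{\bar\sigma}{6000R}.\tag{4}$$

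**Lemma A.2.** *Let $n\ge40$. Suppose that $J_1,\dots,J_T$ are distinct, that $t_j\le T$, and that phase $j$ contains no restart. Then phase $j$ contains an interval $I$ without erasures such that $\sum_{t\in I}h_t\ge n/40$.*

*Proof.* We work in block $j$ and write $\theta_t=(y_t,z_t)$ for that block of the dual vector. We shift chain indices by $(j-1)n$, so the block has indices $1,\dots,n$.

By (F1), the anchor vanishes in this block throughout the phase, and $\theta_{t_{j-1}-1}=0$. Hence $x^j_t=-\eta_{t-1}\theta_{t-1}$ for $t_{j-1}\le t\le t_j$. With $s_t=s^j(x_t)$, formula (3) gives, in each round of the phase,
$$\theta_t=\begin{cases}\mu_t\theta_{t-1}+(s_t,\ S_te_{J_t})&\text{if }t\text{ is active},\\ \mu_t\theta_{t-1}&\text{otherwise}.\end{cases}\tag{5}$$
In inactive rounds $s_t=0$. In active rounds the new noise is orthogonal to the other terms, because the $J_t$ are distinct.

*Step 1: the signal collected before an erasure stays small.* Let $t^\circ$ be the last erasure of the phase, or $t^\circ=t_{j-1}-1$ if there is none. For $t^\circ\le t<t_j$, write
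$$y_t=\Pi_ty_{t^\circ}+\hat y_t,\qquad\Pi_t=\prod_{t^\circ<t'\le t}\mu_{t'},$$
where $\hat y_{t^\circ}=0$ and $\hat y_t=\mu_t\hat y_{t-1}+s_t$. Define
$$\zeta_i=\frac{2R|y_{t^\circ,i}|}{\|z_{t^\circ}\|},\qquad u_{t,i}=\frac{2R|\hat y_{t,i}|}{\|\theta_t\|}.$$
We set $\zeta=0$ if there is no erasure, $\zeta_i=0$ for $i>n$, and $u_{t,i}=0$ if $\theta_t=0$.

Orthogonality gives $\|\theta_t\|\ge|\Pi_t|\,\|z_{t^\circ}\|$. Since $r\kappa(r)\le2R$, for every value of $\eta_t$ we obtain
$$|v_i(x_{t+1})|\le\zeta_i+u_{t,i},\qquad1\le i\le n.\tag{6}$$
If $t^\circ$ is an erasure, then
$$\|y_{t^\circ}\|\le m_{t^\circ}+2\sqrt n\le\frac{2R}{h_{t^\circ}}\le\frac{|S_{t^\circ}|}{3000}\le\frac{\|z_{t^\circ}\|}{3000}.$$
In either case, therefore,
$$\|\zeta\|_1\le\sqrt n\cdot\frac{2R}{3000}=\frac n{50}.\tag{7}$$

*Step 2: new signal grows at speed $h_t$.* In an inactive round, $u_{t,i}\le u_{t-1,i}$. In an active round with $h_t<1$ we have $m_t=R/h_t$, and (5) gives
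$$\|\theta_t\|\ge m_t-2\sqrt n=m_t(1-h_t/15),\qquad2R|\hat y_{t,i}|\le m_t(u_{t-1,i}+4h_t).$$
So $u_{t,i}\le(u_{t-1,i}+4h_t)/(1-h_t/15)$ whenever $h_t<1$.

Suppose $\hat y_{t'-1,i}=0$ for some $t^\circ<t'\le t<t_j$, and put $\bar h=h_{t'}+\dots+h_t$. If $\bar h<1$, iterating the last inequality gives $u_{t,i}\le4\bar h/(1-\bar h/15)\le5\bar h$. By (6),
$$\arctan|v_i(x_{t+1})|\le\zeta_i+5(h_{t'}+\dots+h_t).\tag{8}$$
If $\bar h\ge1$, then (8) holds as well, because $\arctan\le\pi/2$.

*Step 3: summing over the records of the front.* Let $r_1<\dots<r_m$ be the times in $(t^\circ,t_j]$ at which the shifted front $k_t-(j-1)n$ is positive and exceeds all its earlier values in that interval. Let $\ell_1<\dots<\ell_m$ be the record values, and put $\ell_0=0$. Then $r_m=t_j$ and $\ell_{m-1}<n\le\ell_m$.

Fix $a\in\{1,\dots,m\}$. By Lemma A.1, $\hat y_{r_a-1}$ vanishes beyond index $\ell_{a-1}$. Hence (6) and (F1) give $|v_i(x_{r_a})|\le\zeta_i$ for all $i>\ell_{a-1}$. Property 3 of Lemma 4.1 yields
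$$\frac{\ell_a-\ell_{a-1}}4\le\arctan|v_{\ell_{a-1}}(x_{r_a})|+2\sum_{\ell_{a-1}<i\le\ell_a}\zeta_i .$$
For $a=1$, bound the arctangent by $\pi/2$. For $a\ge2$, apply (8) with $i=\ell_{a-1}$, $t'=r_{a-1}$ and $t=r_a-1$. Summing over $a$ and using (7),
$$\frac n4\le\frac\pi2+\frac{3n}{50}+5\sum_{t^\circ<t<t_j}h_t .$$
For $n\ge40$, the last sum is at least $n/40$. Take $I=\{t:t^\circ<t<t_j\}$. ∎

**Proof of Theorem 4.2.** Set
$$G=80\epsilon,\qquad B=2K-1,\qquad n=\Big\lfloor\frac{L\Delta}{42G^2K}\Big\rfloor,\qquad D=4T^2,\qquad\bar\sigma=\frac\sigma G .$$
The hypothesis on $K$ gives $n\ge40$. Let
$$f(x)=\frac{7G^2}L\,\bar f\Big(\frac{Lx}{7G}\Big),$$
and let its oracle return $G$ times the answer of the oracle for $\bar f$ at $Lx/(7G)$.

By Lemma A.1, $f$ is $L$-smooth with gap at most $21G^2Bn/L\le\Delta$. Its gradient has norm at least $2\epsilon$ wherever the last chain coordinate vanishes. The noise is symmetric and satisfies Assumptions 3 and 4. For $K=1$ there is only one block, so the noise does not depend on the query.

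Rescaling turns a $K$-stage method for $f$ into a $K$-stage method for $\bar f$. By (F2), it suffices to prove $\mathbb P(t_B\le T)\le1/4$.

With $A_p$ as in Lemma A.3, put
$$W=\Big(\frac{\nu n}{80A_p}\Big)^{\frac p{p-1}} .$$
Call phase $j$ *lucky* if $t_{j-1}<\infty$ and some interval without erasures inside $[t_{j-1},t_{j-1}+W-1]$ has $\sum h_t\ge n/40$. This is impossible if $W<1$. If $W\ge1$, then (4) and Lemma A.3, with $q_t=\nu h_t$, show that it has probability at most $1/32$. The lemma applies because $t_{j-1}-1$ is a stopping time.

The expected number of lucky phases is thus at most $K/16$. By Markov's inequality, at least $K/2$ phases are lucky with probability at most $1/8$. Two of the $J_t$ coincide with probability at most $T^2/(2D)=1/8$.

Suppose that neither event occurs and that $t_B\le T$. At least $K$ of the $2K-1$ phases contain no restart. By Lemma A.2 and $h_t\le1$, each of them has length at least $n/40$. Each one that is not lucky has length greater than $W$. The lengths of all phases sum to $t_B-1$, so
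$$T>\max\{Kn/40,\ KW/2\}.$$
Finally, $n\ge L\Delta/(84G^2K)$ and $\nu n=\sigma\sqrt n/(180000\,G)$. The maximum is therefore at least $c_p\mathcal T_K(\sigma)$ for a suitable $c_p>0$, which contradicts the hypothesis on $T$. ∎

**Proof of Corollary 4.3.** Apply Theorem 4.2 with noise scale $\sigma'=\sigma/\log^{1/p}(8T)$, so that $\bar\sigma=\sigma'/G$. Replace $S_t$ by zero whenever $|S_t|>\bar\sigma(8T)^{1/p}$. The noise remains symmetric, and its $p$-th moment is $\sigma'^p\log(8T)=\sigma^p$. With probability at least $7/8$ no replacement occurs in $T$ rounds, and then the two runs coincide. ∎

### A.2 Missing Proofs in Section 5

**Proof of Theorem 5.1.** Put $q=(2\sigma/\tau)^p$. Since $\Gamma\ge\epsilon$ and $\tau\ge200\Gamma$, we have $4800K\le T\le25K\Gamma\tau/\epsilon^2$. Substituting $\tau$ shows that $T=\mathcal O_p(\mathcal T_K(\sigma))$. It also gives
$$Tq\le cK,\qquad q\le1/100,\qquad L\eta\le1/200 .$$

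We first analyze the process with no budget, $x_{t+1}=x_t-\eta\hat g_t$, where $\hat g_t$ is the projection of $g_t$ onto the ball of radius $\tau$. Write $\nabla_t=\nabla f(x_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. By smoothness,
$$\mathbb E_tf(x_{t+1})-f(x_t)\le-\eta\langle\nabla_t,\mathbb E_t\hat g_t\rangle+\frac{L\eta^2}2\mathbb E_t\|\hat g_t\|^2.\tag{9}$$

*Case $\|\nabla_t\|\le\tau/2$.* Here $\|\hat g_t-g_t\|\le(\|\xi_t\|-\tau/2)_+$ and $\|\hat g_t-\nabla_t\|\le\min\{\|\xi_t\|,2\tau\}$. By Lemma A.4,
$$\|\mathbb E_t\hat g_t-\nabla_t\|\le\frac{q\tau}{2(p-1)},\qquad\mathbb E_t\|\hat g_t\|^2\le2\|\nabla_t\|^2+\frac{4q\tau^2}{2-p}.$$
By Young's inequality, the right side of (9) is at most
$$-\frac\eta4\|\nabla_t\|^2+\frac{\eta q^2\tau^2}{8(p-1)^2}+\frac{2L\eta^2q\tau^2}{2-p}.$$

*Case $\|\nabla_t\|>\tau/2$.* With conditional probability at least $1-4q\ge0.96$, we have $\|\xi_t\|\le\tau/4$. Then $\|\hat g_t\|\ge\tau/4$, and the angle between $\hat g_t$ and $\nabla_t$ is at most $\pi/6$. Hence $\langle\nabla_t,\hat g_t\rangle\ge\tau\|\nabla_t\|/5$. On the complementary event, the inner product is at least $-\tau\|\nabla_t\|$. So $\langle\nabla_t,\mathbb E_t\hat g_t\rangle\ge0.076\,\tau^2$, and the right side of (9) is at most $-\eta\tau^2/16$.

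Combining the cases and summing over $t$,
$$\mathbb E\sum_{t=1}^T\min\{\|\nabla_t\|,\tau/2\}^2\le\frac{4\Delta}\eta+\frac{(Tq)^2\tau^2}{2(p-1)^2T}+\frac{8L\eta\,Tq\,\tau^2}{2-p}\le6K\Gamma\tau .$$
Indeed, the first term equals $4K\Gamma\tau$. The second is at most $K^2\tau^2/T\le K\Gamma\tau$. The third is at most $K\Gamma\tau$ by the choice of $c$.

Since $\epsilon\le\tau/2$, a uniformly random iterate has gradient norm above $\epsilon$ with probability at most $6K\Gamma\tau/(T\epsilon^2)\le1/4$.

A gradient is clipped only if $\|\nabla_t\|>\tau/2$ or $\|\xi_t\|>\tau/2$. The expected number of clipped gradients is therefore at most
$$24K\Gamma/\tau+Tq\le K/4.$$
With probability at least $3/4$, fewer than $K$ gradients are clipped. On that event the $K$-stage method coincides with the process above. A union bound finishes the proof. ∎

### A.3 Proof of Theorem 6.1

Put $\eta_0=1/L$, $\gamma_t=1/\eta_t-1/\eta_{t-1}$ for $t\ge1$, and $\gamma_0=\gamma_1=\alpha$. Let $f_t(x)=f(x)+\gamma_t\|x\|^2/2$. Then
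$$x_{t+1}=x_t-\eta_t(\nabla f_t(x_t)+\xi_t).$$
The function $f_t$ is $L_t$-smooth with $L_t=L+\gamma_t\le L+\alpha$, and $\eta_tL_t\le1$.

Let $r=1/p$. For $t\ge2$ we have $\gamma_t\le\alpha t^{r-1}$ and $\eta_t\le1/(\alpha t^r)$. Hence
$$\gamma_{t-1}-\gamma_t=\alpha r(1-r)\int_0^1\!\!\int_0^1(t-2+u+u')^{r-2}\,du\,du'\ge\alpha r(1-r)t^{r-2}\ge r(1-r)\eta_t\gamma_t^2 .$$
Since $x_1=0$, it follows for all $t\ge1$ that
$$\eta_t\|\nabla f(x_t)\|^2\le\frac{4Z_t}{r(1-r)},\qquad Z_t:=\frac{\eta_t}2\|\nabla f_t(x_t)\|^2+\frac{\gamma_{t-1}-\gamma_t}2\|x_t\|^2.\tag{10}$$

Set $U=(\sigma/\alpha)(\log(eT)/\delta)^{1/p}$ and $q_t=(\sigma\eta_t/U)^p$. Then $\sum_{t\le T}q_t\le\delta$ and $q_t/\eta_t\le\alpha$. Let $\iota$ be the first round with $\eta_t\|\xi_t\|>U$, so that $\mathbb P(\iota\le T)\le\delta$.

Define $\xi'_t=\xi_t\mathbf 1\{\eta_t\|\xi_t\|\le U\}$ and $x'_{t+1}=x_t-\eta_t(\nabla f_t(x_t)+\xi'_t)$. Smoothness and $\eta_tL_t\le1$ give
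$$\mathbb E_tf_t(x'_{t+1})\le f_{t-1}(x_t)-Z_t+\frac{\eta_t}2\|\mathbb E_t\xi'_t\|^2+\frac{L_t\eta_t^2}2\mathbb E_t\|\xi'_t\|^2 .$$
By Assumption 3 and Lemma A.4,
$$\eta_t\|\mathbb E_t\xi'_t\|^2\le\Big(\frac p{p-1}\Big)^2\alpha U^2q_t,\qquad\eta_t^2\,\mathbb E_t\|\xi'_t\|^2\le\frac{2U^2q_t}{2-p}.$$

Let $V_t=(f_t(x_{t+1})-f^*)\mathbf 1\{\iota>t\}$, so that $V_0\le\Delta$. We have $f_t\ge f^*$, and $x_{t+1}=x'_{t+1}$ on $\{\iota>t\}$. Therefore $V_t\le(f_t(x'_{t+1})-f^*)\mathbf 1\{\iota\ge t\}$. The event $\{\iota\ge t\}$ belongs to $\mathcal F_{t-1}$, so
$$\mathbb EV_t\le\mathbb EV_{t-1}-\mathbb E\big[Z_t\mathbf 1\{\iota\ge t\}\big]+C'_p(L+\alpha)U^2q_t ,$$
where $C'_p$ depends only on $p$.

Sum over $t$ and apply Markov's inequality. With probability at least $1-2\delta$, we have $\iota>T$ and
$$\sum_{t\le T}Z_t\le\Delta/\delta+C'_p(L+\alpha)U^2.$$
The claim follows from (10) and $\eta_t\ge\eta_T$. ∎

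### A.4 Additional Helper Lemmas

**Lemma A.3.** *Let $q_t\ge0$ be predictable, and let $E_t\in\mathcal F_t$ satisfy $\mathbb P(E_t\mid\mathcal F_{t-1})=\min\{1,q_t^p\}$. Let $t'-1$ be a stopping time and let $W\ge1$. With probability at least $31/32$, either $t'=\infty$ or every interval $I\subseteq[t',t'+W-1]$ on which no $E_t$ occurs satisfies*
$$\sum_{t\in I}q_t\le A_pW^{1-1/p},\qquad A_p:=4\sum_{l\ge0}(2l+4)\,2^{-l(1-1/p)} .$$

*Proof.* Condition on $\mathcal F_{t'-1}$, on the event $t'<\infty$. Choose an integer $m$ with $W\le2^m<2W$. For $0\le l\le m$, split the $2^m$ rounds starting at $t'$ into $2^l$ equal intervals, which form level $l$. Call an interval *free* if no $E_t$ occurs on it.

We have
$$\mathbb E\big[\mathbf 1_{E_t^c}\,e^{q_t^p}\mid\mathcal F_{t-1}\big]=(1-q_t^p)_+\,e^{q_t^p}\le1 .$$
So the product of these factors over a given interval has expectation at most $1$. By Markov's inequality, a given interval of level $l$ is free and has $\sum q_t^p\ge2l+4$ with probability at most $e^{-2l-4}$. The probability that this happens for some interval of some level is at most $\sum_l2^le^{-2l-4}<1/32$.

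Outside this event, Hölder's inequality gives
$$\sum q_t\le(2l+4)\,2^{(m-l)(1-1/p)}$$
on every free interval of level $l$. Any free interval is a disjoint union of free dyadic intervals, with at most two from each level. Sum over the levels and use $2^m<2W$. ∎

**Lemma A.4.** *Let $X\ge0$ satisfy $\mathbb P(X>u)\le(\sigma/u)^p$ for all $u>0$, where $p\in(1,2)$. For $U>0$ and $q=(\sigma/U)^p$,*
$$\mathbb E(X-U)_+\le\frac{qU}{p-1},\qquad\mathbb E\big[X\mathbf 1\{X>U\}\big]\le\frac{p\,qU}{p-1},\qquad\mathbb E\min\{X,U\}^2\le\frac{2qU^2}{2-p}.$$

*Proof.* The first expectation equals $\int_U^\infty\mathbb P(X>u)\,du$. The second equals the first plus $U\,\mathbb P(X>U)$. The third equals $\int_0^U2u\,\mathbb P(X>u)\,du$. Insert the tail bound in each. ∎
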